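# Counting and Classifying the Clock-Induced Ambiguities in Graph SLAM-Based Calibration of Multiple Microphone Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibration of asynchronous microphone arrays with a moving source is usually analyzed through the rank of the Fisher information matrix (FIM). The rank does not say how many calibrations fit the data. We answer this question for the graph SLAM model of He et al., which has unknown clock offsets and drifts and uses no direction measurement at the reference array. We assume at least five sound events, and that each other array's direction measurements fix its pose relative to the trajectory, uniquely and to first order. Then noise-free data admit either at most six calibrations or a continuum, and three explicit rank conditions characterize the continua. With at least seven events, a continuum requires one of three special motions, each confined to a plane or a sphere. Near an isolated calibration, the parameter error is at most a constant times the sixth root of the measurement error, even if the FIM is singular. Exact examples with periodic emissions show that six calibrations, seven events and the exponent 1/6 are all sharp.

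## I. INTRODUCTION

Distributed microphone arrays can localize sound only after their poses and clocks have been calibrated. He et al. [1] treat this task as graph simultaneous localization and mapping (SLAM). A moving source supplies directions of arrival (DOAs), time differences of arrival (TDOAs) and its own displacements, and each array has an unknown clock offset and drift. Building on the single-array analysis in [3], they study the rank of the FIM and list motions that make it singular. Unequal emission intervals are treated in [2].

A nonsingular FIM does not exclude a second calibration far from the true one. A singular FIM does not imply that a second calibration exists. We therefore ask what the whole set of calibrations consistent with the data looks like.

The closest results concern positioning with an unknown offset but no drift. Refining Bancroft's algebraic method [4], Boutin and Kemper show that non-coplanar emitters leave at most two solutions [5]. In degenerate cases the solutions form a quadric, which is dual to a quadric through the emitters [6]. The model with both offset and drift also occurs in single-satellite positioning [8], where its observability has been studied [7]. We know of no count or classification of its solutions.

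In this paper, we show that drift raises the bound from two to six and creates continua for non-coplanar trajectories. We classify all continua and find the worst possible noise sensitivity of an isolated calibration. Our first elimination step follows [4], [5], and the conic family below is the one in [6]. The other curves that persist for seven or more events are circular cubics and plane or twisted Cartesians. Their focal properties belong to the classical geometry of Sylvester, Cayley and Darboux [9], [10]. What is new about them here is that seven samples already force the source onto one of these curves, while six do not.

The results on calibrations require at least five events and Assumption 1 below, which excludes the familiar ambiguities of pose estimation from bearings. As in [1], the reference array contributes no DOA. Measuring that DOA removes the ambiguity in the reference position, but the same analysis then applies to an unknown sound speed (Corollary 2). Most proofs are in the Appendix.

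**Notation.** The all-ones vector is $\mathbf 1$. Products and powers of vectors in $\mathbb R^K$ are entrywise, so $\mathbf{dt}$ has entries $d^kt_k$. We write $\mathcal P_j=\operatorname{span}(\mathbf 1,\mathbf t,\dots,\mathbf t^j)$.

## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. The Measurement Model

There are $N\ge2$ static arrays and $K\ge5$ sound events at known times $t_1<\dots<t_K$. The frame of array 1 is the global frame. The unknown $\mathbf x$ consists of the source positions $\mathbf s^k\in\mathbb R^3$ and, for $i\ge2$, the position $\mathbf p_i$, orientation $\mathbf R_i\in SO(3)$, offset $\tau_i$ and drift $\delta_i$ of array $i$.

Put $\mathbf p_1=\mathbf 0$ and $d_i^k=\|\mathbf s^k-\mathbf p_i\|$. These distances are required to be positive. With sound speed $c$, the noise-free measurements $\mathbf g(\mathbf x)$ are

$$
\mathbf R_i^{\mathrm T}\frac{\mathbf s^k-\mathbf p_i}{d_i^k},\qquad
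\frac{d_i^k-d_1^k}{c}+\tau_i+t_k\delta_i,\qquad
\mathbf s^{k+1}-\mathbf s^k\qquad(i\ge2).\tag{1}
$$

Under nondegenerate Gaussian noise, the FIM is nonsingular exactly when the Jacobian $\mathbf J$ of $\mathbf g$ has full column rank. We use regular local coordinates on $SO(3)$, so Euler-angle singularities play no role.

An affine change of the time variable only reparametrizes the clocks. Any equally spaced times therefore represent the schedule $t_k=k\Delta_t$ of [1].

### B. The Standing Assumption and Problem Statement

**Assumption 1.** For each $i\ge2$, with the source positions held at their true values, the DOAs of array $i$ determine $(\mathbf p_i,\mathbf R_i)$ uniquely, and their Jacobian with respect to this pose has rank six.

This implies that the source positions are not collinear, since otherwise an array could be rotated about their line. The following sufficient conditions come from the classical theory of camera resection; see, e.g., [11].

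**Proposition 1.** Array $i$ meets Assumption 1 in each of the following cases.

(i) No plane or circular cylinder contains $\mathbf p_i$ and all $\mathbf s^k$. In particular, this holds if $\mathbf p_i$ is in the interior of the convex hull of the $\mathbf s^k$.

(ii) Four source positions are coplanar, no three of these are collinear, and $\mathbf p_i$ is off their plane.

Let $\mathbf x$ be the true parameter. We call $\mathbf x'$ a *calibration* if $\mathbf g(\mathbf x')=\mathbf g(\mathbf x)$.

*Problem:* Under Assumption 1, determine how many calibrations there can be, and which motions admit infinitely many.

## III. MAIN RESULTS

### A. The Set of Calibrations

Let $d^k=\|\mathbf s^k\|$, and let $\mathbf S$ be the $K\times3$ matrix with rows $(\mathbf s^k)^{\mathrm T}$. Define the *ambiguity set* $\mathcal A$ as the set of $\mathbf p\in\mathbb R^3$ for which there are $a,b\in\mathbb R$ with

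$$
\|\mathbf s^k-\mathbf p\|=d^k+a+bt_k>0,\qquad k=1,\dots,K.\tag{2}
$$

It contains $\mathbf 0$, and each of its points determines $(a,b)$.

**Proposition 2.** Under Assumption 1, the calibrations correspond bijectively to the points of $\mathcal A$ through

$$
\mathbf s'^k=\mathbf s^k-\mathbf p,\quad \mathbf p_i'=\mathbf p_i-\mathbf p,\quad \mathbf R_i'=\mathbf R_i,\quad \tau_i'=\tau_i+\frac ac,\quad \delta_i'=\delta_i+\frac bc.\tag{3}
$$

Moreover, $\dim\ker\mathbf J=5-\operatorname{rank}[\mathbf S,\mathbf d,\mathbf{dt}]$.

Call $\mathbf p\in\mathcal A$ a *sliding point* if, with $\mathbf S$ and $\mathbf d$ formed from the vectors $\mathbf s^k-\mathbf p$, one of the following holds:

- **(C1)** $\operatorname{rank}[\mathbf S,\mathbf d]=\operatorname{rank}[\mathbf S,\mathbf d,\mathbf 1]=3$.
- **(C2)** $\operatorname{rank}[\mathbf S,\mathbf d\boldsymbol\theta]=\operatorname{rank}[\mathbf S,\mathbf d\boldsymbol\theta,\mathbf 1,\boldsymbol\theta^2]=3$, where $\boldsymbol\theta=\mathbf t-t_0\mathbf 1$ for some $t_0\in\mathbb R$.
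- **(C3)** $\operatorname{rank}[\mathbf S,\mathbf d,\mathbf{dt}]=\operatorname{rank}[\mathbf S,\mathbf d,\mathbf{dt},\mathbf 1,\mathbf t,\mathbf t^2]=4$.

**Theorem 1.** Let $K\ge5$, and let the source positions be non-collinear.

(i) Every sliding point lies on a nonconstant analytic arc in $\mathcal A$.

(ii) At most six points of $\mathcal A$ are not sliding points.

Hence $\mathcal A$ is infinite if and only if it has a sliding point, and otherwise $|\mathcal A|\le6$.

### B. Special Motions That Admit a Continuum

**Theorem 2.** Let $K\ge7$, and let the source positions be non-collinear. With a sliding point as the origin, the motion is of one of the following kinds.

(i) The $\mathbf s^k$ lie in a plane, and $d^k=m(\mathbf s^k)$ for an affine function $m$. They therefore lie on the conic $\|\mathbf s\|^2=m(\mathbf s)^2$.

(ii) The $\mathbf s^k$ lie in a plane, and
$$(t_k-t_0)^2=\ell(\mathbf s^k),\qquad (t_k-t_0)d^k=m(\mathbf s^k)$$
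for some $t_0$ and affine functions $\ell,m$. They therefore lie on the circular cubic $\ell(\mathbf s)\|\mathbf s\|^2=m(\mathbf s)^2$.

(iii) The range $d^k$ is affine in $t_k$, and the orthogonal projection of $\mathbf s^k$ onto some plane is a polynomial of degree at most two in $t_k$. The $\mathbf s^k$ then lie on a sphere or a plane.

Conversely, a motion of any of these kinds makes the origin a sliding point if $\operatorname{rank}[\mathbf S,\mathbf d,\mathbf{dt}]=4$.

In physical terms, kind (iii) has constant range rate and a uniformly accelerated shadow. Theorems 1 and 2 immediately give a test that involves only the shape of the trajectory.

**Corollary 1.** Suppose that Assumption 1 holds, $K\ge7$, and no sphere or plane contains all source positions. Then there are at most six calibrations, whatever the reference position and the rank of the FIM.

**Corollary 2.** Under the hypotheses of Corollary 1, let $c$ be an additional unknown. The measurements determine $c$ if seven non-reference arrays have distinct positions. If the DOAs of the reference array are also measured, it may be one of the seven.

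### C. Stability and Sharpness

**Theorem 3.** Suppose that Assumption 1 holds, $K\ge5$, and $\mathbf x$ is isolated among the calibrations. Then there is a constant $C$, depending on the configuration, such that

$$
\|\mathbf x'-\mathbf x\|\le C\,\|\mathbf g(\mathbf x')-\mathbf g(\mathbf x)\|^{1/6}
$$

for all $\mathbf x'$ near $\mathbf x$.

**Theorem 4.** For every $N\ge2$, each of the following occurs with equally spaced emissions, non-coplanar source positions and Assumption 1 satisfied.

(i) For every $K\ge5$: exactly six calibrations, with a nonsingular FIM at each.

(ii) For every $K\ge5$: a unique calibration, at which the exponent $1/6$ in Theorem 3 cannot be increased.

(iii) For $K=5$ and $K=6$: a continuum, although the source positions lie on no sphere.

(iv) For every $K\ge5$: a continuum with the source positions on a sphere.

## IV. EXACT EXAMPLES AND RESULTS

This section proves Theorem 4. In each non-coplanar example, we place arrays $2,\dots,N$ in the interior of the convex hull of the source positions, so that Proposition 1(i) applies.

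### A. Cases with Finitely Many Calibrations

Both examples use a curve $\boldsymbol\sigma(u)$ of candidate reference positions and a source trajectory $\mathbf s(t)$.

*Example 1.* Let

$$
\boldsymbol\sigma=(u^3-16u,\ \sqrt{63}\,u,\ u^2),\qquad \rho=2u^2+15,\qquad F=(u^2-1)(u^2-9)(u^2-25),
$$
$$
\mathbf s=-\Big(2t,\ \frac{(47+r)t}{\sqrt{63}},\ 2r+\frac{t^2}2\Big),\qquad
30r=3r^2+t^2\Big(4+2r+\frac{(47+r)^2}{63}\Big)+\frac{t^4}4 .
$$

*Example 2.* Let

$$
\boldsymbol\sigma=(u^3,\ 2u,\ u^2-1),\qquad \rho=u^2+1,\qquad F=u^6,
$$
$$
\mathbf s=-\Big(t,\ \frac{(1+r)t}2,\ r+\frac{t^2}2\Big),\qquad
4r=t^2\Big(r+\frac{(1+r)^2}4\Big)+\frac{t^4}4 .
$$

In each example, the last equation defines an even analytic function $r(t)=r_2t^2+r_4t^4+\cdots$ near $t=0$. Its right side has positive coefficients, so $r_2,r_4>0$. Direct expansion gives $\|\boldsymbol\sigma\|^2-\rho^2=F$ and

$$
\|\mathbf s(t)-\boldsymbol\sigma(u)\|^2-\big(r(t)+\rho(u)+ut\big)^2=F(u).\tag{4}
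$$

The functions $1,\ t,\ t^2,\ rt,\ r-r_2t^2$ vanish to orders $0,1,2,3,4$, so their Wronskian at zero is nonzero. They are therefore linearly independent on any five distinct, sufficiently small times. Choose $K$ such times, equally spaced.

For every $u$, the functions

$$
1,\quad s_x,\quad s_y,\quad s_z,\quad r+ut\tag{5}
$$

are then independent on the $t_k$. Indeed, $t^2$ occurs only in $s_z$, and $rt$ occurs only in $s_y$. In particular, the source positions are not coplanar.

Suppose that $\|\mathbf s(t_k)-\mathbf p\|=r(t_k)+a+ut_k$ for all $k$. Squaring and subtracting (4) shows that

$$
\mathbf s^{\mathrm T}(\mathbf p-\boldsymbol\sigma(u))+(a-\rho(u))(r+ut)
$$

is constant on the $t_k$. Independence of (5) gives $\mathbf p=\boldsymbol\sigma(u)$ and $a=\rho(u)$, and then $F(u)=0$. Conversely, each root of $F$ gives a solution, because $r+\rho+ut>0$ for small $t$.

Place the reference array at one of these solutions and translate it to the origin. Then $|\mathcal A|=6$ in Example 1 and $|\mathcal A|=1$ in Example 2.

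In Example 1, a kernel vector $(\dot{\mathbf p},\dot a,\dot b)$ at a root $u$ satisfies

$$
(\mathbf s-\boldsymbol\sigma)^{\mathrm T}\dot{\mathbf p}+(r+\rho+ut)(\dot a+\dot bt)=0
$$

at all $t_k$. Differentiating (4) in $u$ shows that the same expression equals $-F'(u)/2$ for the vector $(\boldsymbol\sigma',\rho',1)$. Subtracting $\dot b$ times this identity and using (5) gives

$$
\dot{\mathbf p}=\dot b\boldsymbol\sigma',\qquad \dot a=\dot b\rho',\qquad \dot bF'(u)=0.
$$

The roots are simple, so the kernel is zero. This proves Theorem 4(i). Note also that six arrays placed at these six points record only TDOAs that are affine in time, and so learn nothing about $c$.

In Example 2, apply (3) with $(\mathbf p,a,b)=(\boldsymbol\sigma(u)-\boldsymbol\sigma(0),u^2,u)$. The parameters move by at least $2|u|$. The DOAs and displacements are unchanged, and by (4) the TDOAs change by $O(u^6)$. This proves Theorem 4(ii).

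### B. Cases with a Continuum of Calibrations

*Example 3 (six events).* With $\boldsymbol\sigma$ and $\rho$ from Example 1, take $\mathbf s^k=\boldsymbol\sigma(t_k)$ at the times $-5,-3,-1,1,3,5$. Then $d^k=\rho(t_k)$. Both matrices in (C3) have column space $\mathcal P_3$, so the origin is a sliding point.

The columns of $[\mathbf 1,\mathbf S]$ also span $\mathcal P_3$, whereas $\mathbf d^2\notin\mathcal P_3$. Thus the positions lie on no plane or sphere. The same holds after deleting the last event. This proves Theorem 4(iii).

*Example 4 (Viviani's curve).* Let

$$
\mathbf s(t)=\big(1-t^2,\ t,\ t\sqrt{1-t^2}\big),\qquad |t|<1,
$$

so that $\|\mathbf s(t)\|=1$. For small $b$, put

$$
1+a=\frac{1-b^2/2}{\sqrt{1-b^2}},\qquad \mathbf p=\Big(\frac{b^2}2,\ -(1+a)b,\ 0\Big).
$$

Expansion gives $\|\mathbf s(t)-\mathbf p\|=1+a+bt$ for all $t$, so no number of events removes this ambiguity. For $K\ge5$ equally spaced times symmetric about zero, separating even and odd parts shows that the positions are not coplanar. This proves Theorem 4(iv).

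*Example 5 (planar motions).* A circle with the reference array on its axis is of kind (i) in Theorem 2. For kind (ii), let

$$
d(t)=\sqrt{\frac{1+t^4}{1-t^2}},\qquad \mathbf s(t)=(t\,d(t),\ t^2,\ 1),\qquad |t|<1.
$$

For small $b$, the point $\mathbf p=\big(-b,\,-b^2/2,\,1-\sqrt{1-b^2-b^4/4}\big)$ satisfies $\|\mathbf s(t)-\mathbf p\|=d(t)+bt$.

## V. CONCLUSION

Under Assumption 1 and with at least five events, model (1) has either at most six calibrations or a continuum, and (C1)–(C3) decide which. Seven events on no common sphere or plane exclude a continuum. The rank of the FIM alone does not settle uniqueness: it can be full when six calibrations fit the data, and deficient when only one does. An isolated calibration is locally stable with exponent $1/6$, which is optimal in general. Arrays whose DOAs violate Assumption 1 can introduce further ambiguities, which we have not classified.

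## APPENDIX

*Proof of Proposition 1.* Put $\mathbf y_k=\mathbf s^k-\mathbf p_i$. A second pose with the same DOAs gives

$$\mathbf G\mathbf y_k+\mathbf v=\mu_k\mathbf y_k,\qquad \mathbf G\in SO(3),\quad \mu_k>0.$$

A kernel vector of the DOA Jacobian gives $\boldsymbol\omega\times\mathbf y_k+\mathbf v=\mu_k\mathbf y_k$ with $\mu_k\in\mathbb R$.

(i) If $\mathbf G=\mathbf I$ or $\boldsymbol\omega=\mathbf 0$, then $\mathbf v$ is parallel to every $\mathbf y_k$, so $\mathbf v=\mathbf 0$. Otherwise, project along the rotation axis onto $\mathbb C$. This gives $\zeta y_k+v=\mu_ky_k$, with $\zeta=e^{\mathrm i\phi}\ne1$ or $\zeta=\mathrm i\|\boldsymbol\omega\|$. Hence

$$
(\operatorname{Im}\zeta)|y_k|^2+\operatorname{Im}(v\bar y_k)=0.
$$

This puts all $y_k$ on a circle or line through $0$, unless $\zeta=-1$ and $v=0$. In that case $\mu_k>0$ forces all $y_k=0$. Each outcome contradicts the hypothesis. The claim about the convex hull holds because a circular cylinder bounds a convex set.

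(ii) The linear relations among the four $\mathbf y_k$ are the multiples of one relation $\sum\lambda_k\mathbf y_k=\mathbf 0$, in which $\sum\lambda_k=0$ and all $\lambda_k\neq0$. The left sides above are affine in $\mathbf y_k$, so $\sum\lambda_k\mu_k\mathbf y_k=\mathbf 0$. Thus the four $\mu_k$ are equal. Preservation of distances makes their value $1$ in the finite case and $0$ in the infinitesimal case. The motion then fixes three non-collinear points, so it is trivial. ∎

*Proof of Proposition 2.* Equal displacements force $\mathbf s'^k=\mathbf s^k-\mathbf p$ for some $\mathbf p$. Assumption 1 then gives the poses in (3), so $d_i^k$ is unchanged for $i\ge2$. Equality of the TDOAs becomes

$$
\|\mathbf s^k-\mathbf p\|-d^k=c(\tau_i'-\tau_i)+c(\delta_i'-\delta_i)t_k .
$$

This is (2), with the same $(a,b)$ for every $i$. The converse follows by substitution. The same argument at first order identifies $\ker\mathbf J$ with the solutions of $\mathbf{Sp}+a\mathbf d+b\,\mathbf{dt}=\mathbf 0$. ∎

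**Elimination.** From now on, $K\ge5$ and the source positions are non-collinear. Let $\mathbf E(\mathbf p,a,b)$ have entries $\|\mathbf s^k-\mathbf p\|^2-(d^k+a+bt_k)^2$. Then

$$
\mathbf E=(\|\mathbf p\|^2-a^2)\mathbf 1-2\mathbf{Sp}-\mathbf h,\qquad
\mathbf h=2a\,\mathbf d+2b\,\mathbf{dt}+2ab\,\mathbf t+b^2\mathbf t^2.\tag{6}
$$

The set $\mathcal A$ corresponds to the relatively open part of $\{\mathbf E=\mathbf 0\}$ on which all $d^k+a+bt_k>0$.

Let $\Pi$ be the affine hull of the $\mathbf s^k$, and let $U$ be the column space of $[\mathbf 1,\mathbf S]$. Write $\mathbf p=\mathbf q+z\mathbf n$ with $\mathbf q\in\Pi$. Here $\mathbf n$ is a unit normal if $\Pi$ is a plane, and $z=0$ if $\Pi=\mathbb R^3$. Then

$$\mathbf E=w\mathbf 1-2\mathbf{Sq}-\mathbf h,\qquad w=\|\mathbf q\|^2+z^2-a^2.$$

Define the spaces of polynomials

$$
\mathcal L=\operatorname{span}(1,a,b,ab,b^2),\qquad
\mathcal C=\{\boldsymbol\nu^{\mathrm T}\mathbf h:\boldsymbol\nu\perp U\}\subset\mathcal L .
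$$

By (6),

$$
\operatorname{rank}[\mathbf S,\mathbf d,\mathbf{dt},\mathbf 1,\mathbf t,\mathbf t^2]=\dim U+\dim\mathcal C.\tag{7}
$$

The map $(w,\mathbf q)\mapsto w\mathbf 1-2\mathbf{Sq}$ is an affine bijection from $\mathbb R\times\Pi$ to $U$. So the orthogonal projection of $\mathbf h$ onto $U$ equals $W\mathbf 1-2\mathbf{SQ}$, where $\mathbf Q(a,b)\in\Pi$, and $W$ and the entries of $\mathbf Q$ belong to $\mathcal L$. With $\Phi=W+a^2-\|\mathbf Q\|^2$, the system $\mathbf E=\mathbf 0$ becomes

$$
f(a,b)=0\ \ (f\in\mathcal C),\qquad \mathbf q-\mathbf Q(a,b)=\mathbf 0,\qquad z^2-\Phi(a,b)=0.\tag{8}
$$

The left sides of (8) generate the same polynomial ideal as the entries of $\mathbf E$. In particular, the two systems have the same Jacobian rank at every solution.

We call the following real curves *basic*, where $\gamma\ne0$.

| Type | Equation | Parameter $\lambda$ | Weight $e$ |
|---|---|---|---|
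| V | $b=b_0$ | $a$ | 1 |
| L | $a=a_0+\kappa b$ | $b$ | 2 |
| P | $a=a_0+\kappa b+\gamma b^2$ | $b$ | 3 |
| H | $(b-b_0)(a-a_0-\kappa b)=\gamma$ | $b-b_0$ | 3 |

Each is smooth and irreducible. We use two elementary facts.

**(F1)** Every nonzero $f\in\mathcal C$ factors into equations of basic curves of total weight at most three, counting repetitions.

Indeed, $f=\alpha(b)a+\beta(b)$ with $\deg\alpha\le1$, $\deg\beta\le2$ and $\beta(0)=0$. If $\alpha=0$, there are at most two factors, both of type V. If $\alpha$ is a nonzero constant, $f$ has type L or P. Otherwise $f$ has type H, or is a product of types V and L.

**(F2)** On a basic curve of weight $e$, an element of $\mathcal L$ vanishes identically or has at most $e$ zeros, counted with multiplicity. For a quadratic expression in elements of $\mathcal L$, such as $\Phi$, the bound is $2e$.

Indeed, an element of $\mathcal L$ restricts to a polynomial of degree at most $e$ in $\lambda$ on types V, L and P. On type H it restricts to a combination of $\lambda^{-1},1,\lambda,\lambda^2$.

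**Lemma 1.** There is no basic curve on which $\Phi$ and all of $\mathcal C$ vanish identically.

*Proof.* On such a curve, (8) with $z=0$ gives the identities

$$
\|\mathbf s^k-\mathbf Q\|^2=(d^k+a+bt_k)^2,\qquad \mathbf Q=\sum_j\mathbf q_j\lambda^j .
$$

The coefficients $\mathbf q_j$ are real. Comparing top degrees therefore shows that $\mathbf Q$ has degree at most one on types V, L and H, and degree two on type P.

- On type V, the right side vanishes at some $\lambda$ for each $k$. Every $\mathbf s^k$ then lies on the line $\mathbf q_0+\lambda\mathbf q_1$, which is excluded.
- On types L and H, the coefficient of $\lambda^2$ gives $\|\mathbf q_1\|^2=(\kappa+t_k)^2$. This allows at most two distinct times.
- On type P, the coefficient of $\lambda^3$ gives $\mathbf q_2^{\mathrm T}\mathbf q_1=\gamma(\kappa+t_k)$. This allows only one time. ∎

**Lemma 2.** If $\mathcal C=0$, then $\Pi=\mathbb R^3$, and at most three real points satisfy $\Phi=0$ and $\nabla\Phi=\mathbf 0$. If also the origin is an isolated real zero of $\Phi$, then $\|(a,b)\|^6=O(|\Phi|)$ near it.

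*Proof.* If $\Pi$ were a plane, (7) would give $U=\mathcal P_2$ and $\mathbf d,\mathbf{dt}\in\mathcal P_2$. Then $d^k=d(t_k)$ with $d$ affine, and $\mathbf s^k=\mathbf s(t_k)$ with $\deg\mathbf s\le2$. The polynomial $\|\mathbf s\|^2-d^2$ has degree at most four and at least five zeros, so it vanishes. Then $\mathbf s$ is affine and the positions are collinear, a contradiction.

Write $\Phi=A_2(b)a^2+A_3(b)a+A_4(b)$, where $\deg A_j\le j$. Then

$$
4A_2\Phi=y^2-D(b),\qquad y=2A_2a+A_3,\qquad D=A_3^2-4A_2A_4,\tag{9}
$$

and $\deg D\le6$.

Let $(a_0,b_0)$ be a real singular zero of $\Phi$. By Lemma 1, $\Phi(\cdot,b_0)$ is a nonzero polynomial, and $a_0$ is a double root of it. Hence $A_2(b_0)\ne0$, and $b_0$ determines $a_0$. By (9), $D(b_0)=D'(b_0)=0$.

If $D$ were identically zero, (9) and Gauss's lemma would give $\Phi$ a repeated real factor of degree one in $a$. This factor has total degree at most two, so it lies in $\mathcal L$ and vanishes on a basic curve. That contradicts Lemma 1. Thus $D\neq0$, and it has at most three multiple roots.

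An isolated zero at the origin is singular, by the implicit function theorem. Then $(y,b)$ are local coordinates centered there, and isolation forces $D<0$ for small $b\ne0$. So (9) gives $y^2+b^6=O(|\Phi|)$. ∎

*Proof of Theorem 1.* Taking another point of $\mathcal A$ as the origin only translates the variables $(\mathbf p,a,b)$ in $\mathbf E$. It preserves $U$, translates $\mathcal C$, and preserves the types of basic curves. We may therefore move any point under discussion to the origin.

(i) Under (C1), restrict $\mathbf E$ to $b=0$. Under (C2), restrict it to $a=-t_0b$. The resulting maps are

$$
(\|\mathbf p\|^2-a^2)\mathbf 1-2\mathbf{Sp}-2a\mathbf d
\qquad\text{and}\qquad
\|\mathbf p\|^2\mathbf 1-2\mathbf{Sp}-2b\,\mathbf d\boldsymbol\theta-b^2\boldsymbol\theta^2 .
$$

Each maps $\mathbb R^4$ into a three-dimensional space and has a surjective derivative at the origin. Under (C3), $\mathbf E$ itself maps $\mathbb R^5$ into a four-dimensional space with surjective derivative. In every case, the implicit function theorem gives an analytic arc of zeros. Near the origin these satisfy (2). The point $\mathbf p$ varies along the arc, because it determines $(a,b)$.

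(ii) Suppose first that $\mathcal C=0$. By Lemma 2, the rank in (7) is four. Wherever $\nabla\Phi\ne\mathbf 0$, the Jacobian of (8) has rank four. After moving such a point to the origin, the Jacobian of $\mathbf E$ is $-2[\mathbf S,\mathbf d,\mathbf{dt}]$, so (C3) holds. By Lemma 2, at most three points remain.

Now fix a nonzero $f\in\mathcal C$. By (F1), it suffices to show that each basic curve $\Gamma$ of $f$, of weight $e$, carries at most $2e$ non-sliding points.

If some element of $\mathcal C$ is not identically zero on $\Gamma$, then (F2) leaves at most $e$ pairs $(a,b)$. By (8), each gives at most two points $\mathbf p$.

Otherwise all of $\mathcal C$ vanishes on $\Gamma$. By Lemma 1 and (F2), at most $2e$ solutions over $\Gamma$ have $z=0$. We show that every point of $\mathcal A$ over $\Gamma$ with $z\ne0$ is a sliding point.

Move such a point to the origin. Then $\Pi$ is a plane that misses the origin, so the columns of $\mathbf S$ span the three-dimensional space $U$.

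- If $\Gamma$ has type V, it is the line $b=0$. There $\mathbf h=2a\mathbf d$ lies in $U$, which gives (C1).
- If $\Gamma$ has type L, it is a line $a=-t_0b$. There $\mathbf h=2b\,\mathbf d\boldsymbol\theta+b^2(\boldsymbol\theta^2-t_0^2\mathbf 1)$ lies in $U$ for all $b$, which gives (C2).
- If $\Gamma$ has type P or H, its irreducible quadratic equation spans $\mathcal C$, so the rank in (7) is four. Since $\Gamma$ is smooth and $z\ne0$, the Jacobian of (8) has rank four. This gives (C3). ∎

*Proof of Theorem 2.* Non-collinearity gives $\dim U\ge3$. Under (C1) or (C2), $\dim U=3$ and all listed columns lie in $U$. This gives kinds (i) and (ii), respectively.

Assume (C3), and let $M\supset\mathcal P_2$ be the common four-dimensional column space. Since $\dim(M/\mathcal P_2)=1$, there are independent $\mathbf v_1,\mathbf v_2$ with $\mathbf{Sv}_1,\mathbf{Sv}_2\in\mathcal P_2$.

If $\mathbf d\in\mathcal P_1$, the motion is of kind (iii). The four vectors $\mathbf 1,\mathbf{Sv}_1,\mathbf{Sv}_2,\mathbf d^2$ then lie in $\mathcal P_2$. A linear relation among them is the equation of a sphere or plane through all $\mathbf s^k$.

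If $\mathbf d\in\mathcal P_2\setminus\mathcal P_1$, then $\mathbf{dt}\in M$ forces $M=\mathcal P_3$. So $\mathbf s^k=\mathbf s(t_k)$ and $d^k=d(t_k)$, with $\deg\mathbf s\le3$ and $\deg d=2$. The polynomial $\|\mathbf s\|^2-d^2$ has degree at most six and at least seven zeros. It therefore vanishes, and $\deg\mathbf s\le2$. Hence $U=\mathcal P_2$ contains $\mathbf d$, which is kind (i).

Finally, let $\mathbf d\notin\mathcal P_2$. Then $M=\mathcal P_2+\mathbb R\mathbf d$, so $\mathbf d\boldsymbol\theta\in\mathcal P_2$ for some $t_0$. There are two cases.

*Case 1: $t_0$ is not an emission time.* Then $\mathbf d$ lies in $M'=\operatorname{span}(\boldsymbol\theta^{-1},\mathbf 1,\boldsymbol\theta)$, and $M=M'+\mathbb R\boldsymbol\theta^2$. Represent $\mathbf s$ and $d$ by the corresponding Laurent polynomials in $\theta$. Then $\theta^2(\|\mathbf s\|^2-d^2)$ is a polynomial of degree at most six with at least seven zeros. Its $\theta^6$ coefficient must vanish, so $\mathbf s$ has no $\theta^2$ term. Hence $U=M'$ contains $\mathbf d$, which is kind (i).

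*Case 2: $t_0=t_j$.* The quadratic representing $\mathbf d\boldsymbol\theta$ vanishes at $t_j$. So $d^k=d(t_k)$ for $k\ne j$, with $d$ affine, and $M$ is spanned by $\mathcal P_2$ and the $j$-th coordinate vector. Thus $\mathbf s^k=\mathbf s(t_k)$ for $k\ne j$, with $\deg\mathbf s\le2$.

These $K-1\ge6$ times force $\|\mathbf s\|^2=d^2$ identically. Hence $\mathbf s$ is affine, and it is either constant or vanishes at the zero of $d$. In both cases $\mathbf s(t)=d(t)\mathbf v$ for a fixed $\mathbf v$. The rows $k\ne j$ of $[\mathbf S,\mathbf d,\mathbf{dt}]$ are then $d^k(\mathbf v^{\mathrm T},1,t_k)$ and span at most two dimensions. The whole matrix has rank at most three, contradicting (C3).

For the converse, kinds (i), (ii) and (iii) bound the ranks of the larger matrices in (C1), (C2) and (C3) by $3$, $3$ and $4$. If $\operatorname{rank}[\mathbf S,\mathbf d,\mathbf{dt}]=4$, the smaller matrices attain these bounds. ∎

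*Proof of Corollary 2.* Suppose that the data also fit a speed $c'\ne c$. As in Proposition 2, the ranges $d_i^k$ for $i\ge2$ agree in the two solutions. If the reference DOAs are measured, two nonparallel ones force $\mathbf p=\mathbf 0$, so the $d_1^k$ agree too.

Subtracting TDOAs shows that $(1/c-1/c')(d_i^k-d_j^k)$ is affine in $t_k$ for any two of the seven arrays. With one of them as the origin, all seven positions belong to the ambiguity set. This contradicts Theorems 1 and 2. ∎

*Proof of Theorem 3.* Put $\varepsilon=\|\mathbf g(\mathbf x')-\mathbf g(\mathbf x)\|$ and

$$\mathbf p=\mathbf s^1-\mathbf s'^1,\qquad a=c(\tau_2'-\tau_2),\qquad b=c(\delta_2'-\delta_2).$$

The displacements give $\mathbf s'^k=\mathbf s^k-\mathbf p+O(\varepsilon)$. The rank condition in Assumption 1 then gives the poses in (3) up to $O(\varepsilon)$. The TDOAs give (2) and the clocks in (3) up to $O(\varepsilon)$.

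Hence $\mathbf E=O(\varepsilon)$, and each left side in (8) is $O(\varepsilon)$. Let $z_0$ be the value of $z$ at $\mathbf p=\mathbf 0$. It remains to prove that $|a|+|b|+|z-z_0|=O(\varepsilon^{1/6})$. If $\mathcal C=0$, this is Lemma 2. Otherwise fix a nonzero $f\in\mathcal C$.

We use standard facts on intersection numbers [12, Sec. 3.3]. Let $\mathcal O$ be the local ring of the plane at the origin. The number $n=\dim\mathcal O/(f,G)$ is additive over the factors of $f$. For a smooth factor through the origin, it is the order of vanishing of $G$ along that factor. In a local algebra of dimension $n$, the $n$-th power of the maximal ideal is zero. Thus $a^n,b^n\in(f,G)\mathcal O$, and near the origin

$$
\|(a,b)\|^n=O(|f|+|G|).\tag{10}
$$

*Case 1: $\Pi=\mathbb R^3$.* Let $\Gamma$ be a basic curve of $f$. By Lemma 1, the $\tilde f\in\mathcal C$ for which $\Phi+\tilde f$ vanishes identically on $\Gamma$ form a proper, possibly empty, affine subspace. Choose $\tilde f$ outside these at most two subspaces, and put $G=\Phi+\tilde f$. Then $G=O(\varepsilon)$, and $n\le6$ by (F1) and (F2). Now apply (10).

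*Case 2: $\Pi$ is a plane, and $\mathcal C$ vanishes identically on no basic curve through the origin.* Choose $G\in\mathcal C$ that vanishes identically on none of the curves of $f$ through the origin. Then $n\le3$, so $(a,b)=O(\varepsilon^{1/3})$. By (8), $z^2-z_0^2=O(\varepsilon^{1/3})$. Since $z$ is near $z_0$, the claim follows.

*Case 3: $\Pi$ is a plane, and $\mathcal C$ vanishes identically on some basic curve through the origin.* Isolation forces $z_0=0$. It also forces $\Phi<0$ on a punctured neighborhood of the origin in every such curve. By (F2), on such a curve of weight $e$ and near the origin,

$$
-\Phi\ge C_1\|(a,b)\|^{2e}\quad\text{for some }C_1>0.\tag{11}
$$

Suppose that some element of $\mathcal C$ has a nonzero gradient at the origin. Its zero set coincides locally with the curve, so $(a,b)$ is within $O(\varepsilon)$ of a point $(a_*,b_*)$ on the curve. By (8) and (11), $z^2+\|(a_*,b_*)\|^6=O(\varepsilon)$.

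Otherwise $\mathcal C\subset\operatorname{span}(ab,b^2)$, and (11) holds on the line $b=0$. If $b^2\in\mathcal C$, then $b=O(\varepsilon^{1/2})$, and so $z^2+a^2=O(\varepsilon^{1/2})$.

If $b^2\notin\mathcal C$, then $\mathcal C$ is spanned by $\tilde ab$, where $\tilde a=a+t_0b$ for some $t_0$. In the coordinates $(\tilde a,b)$, inequality (11) holds on both axes, and

$$
\Phi(\tilde a,b)=\Phi(\tilde a,0)+\Phi(0,b)+O(|\tilde ab|).
$$

Hence $z^2+\tilde a^2+b^4=O(\varepsilon)$. Each of these three estimates implies the claim. ∎
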